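# Learning Axis-aligned Rectangles from Imperfect Multiple-instance Examples: A Threshold at $1/\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Tan showed that rectangles in $\mathbf Q^d$ are learnable in polynomial time from bags of $n$ instances, if the instances are independent draws from a product distribution and every label is correct. We determine how far the data may depart from this model. Let $\eta$ be their total variation distance from it, and let $\beta$ be the probability of the rarer label. If $\eta\ln(e/\eta)\le c\beta/\sqrt n$, a polynomial-time algorithm finds a rectangle with error $O(\eta)+\epsilon$, with constants independent of $n$ and $d$. If only the labels are corrupted, the error is $\eta+O(\eta^2/\beta)+\epsilon$. In contrast, for $\eta=n^{-1/2+\gamma}$ and constant $\beta$, beating a constant hypothesis has statistical query complexity $d^{\Omega(\log n)}$. Either label noise alone or dependence alone causes this hardness.

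**Keywords:** PAC learning, multiple-instance examples, axis-aligned rectangles, agnostic learning, statistical queries

## 1. Introduction

In the multiple-instance problem of Dietterich, Lathrop and Lozano-Pérez [11], an example is a bag of points, labelled according to whether one of them lies in an unknown rectangle. Their bags were molecules, their points were the shapes that a molecule can assume, and their labels came from experiments.

Long and Tan [18] gave the first polynomial-time algorithm for this problem. They assumed that the labels are correct and that the instances are drawn independently from one product distribution. Auer, Long and Srinivasan [1] and Blum and Kalai [5] allowed other distributions, but kept exact independence. With arbitrary dependence, the problem is as hard as learning DNF [1].

The shapes of a molecule are not exactly independent, and experiments make mistakes. It is therefore natural to ask how wrong the model can be before efficient learning fails. The analyses in [1, 5, 18] need certain probabilities to within an inverse polynomial in $d$, so they cover only departures that vanish as the dimension grows.

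We show that the dimension plays no role, and that there is a threshold governed by the bag size. Let $\eta$ be the total variation distance between the data and a distribution of the kind studied by Long and Tan. For roughly balanced labels and $n\ge2$, the results are as follows.

| Departure from the model | Error achieved in polynomial time if $\eta\le c/(\sqrt n\log n)$ | If $\eta=n^{-1/2+\gamma}$ |
|---|---|---|
| Correct labels; probabilities of bags distorted by a factor of at most 2 | $\epsilon$ | hard |
| Bags from the model; adversarial labels | $\eta+O(\eta^2)+\epsilon$ | hard |
| Arbitrary | $O(\eta)+\epsilon$ | hard |

Here "hard" means that no efficient statistical query algorithm does noticeably better than a constant hypothesis. The obstacle is computational, since minimizing empirical error achieves error $\eta+\epsilon$ from polynomially many bags [21].

The algorithm has two stages. The first starts from Long and Tan's observation that the probability of a positive label, given one entry of a bag, is a step function that reveals one side of the rectangle. The step has height about $1/n$. We estimate all $d$ step functions together, with a total error of about $\eta/\sqrt n$. Below the threshold, this gives a rectangle with error about $\sqrt n\,\eta$.

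The second stage removes the factor $\sqrt n$. A rough rectangle identifies the entries that could change the label of a bag. In terms of these entries, the effect of moving all the sides at once is linear, up to a quadratic remainder. A linear program can then halve the error, until it reaches the level of the noise.

Several ideas come from earlier work. The first stage uses the filtering method of Diakonikolas et al. [9], which was applied to correlations with a label in [10]. The rate $\eta/\sqrt n$ appears in Qiao and Valiant's work on untrusted batches [20]. Filtering batches by comparing their variance with the variance predicted by their mean is due to Jain and Orlitsky [14] and Chen, Li and Moitra [7]. We need a version for $d$ coordinates with no loss in $d$. Refining a rough hypothesis by localization was developed for halfspaces in [2]. The closest precursor of our lower bound is the theorem of Dachman-Soled et al. [8] that the Tribes function is near a function with no low-degree Fourier coefficients. We need the exponent $1/2$, a version with correct labels, and independence from entire columns of the bag.

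Polynomial regression tolerates high noise rates under product distributions [3, 15]. On the Boolean cube, it also handles corrupted instances [17] and some dependent distributions [6]. For the present problem its guarantees require superpolynomial time, and it does not return a rectangle. Other treatments of dependent bags assume that negative instances are represented in negative bags [12], or assume an agnostic learner for single instances [21].

The product assumption was unnecessary for exact data, but it is needed here. Already for $n=1$ and any constant $\eta>0$, it is NP-hard under general distributions to find a conjunction with error $1/2-\eta$ when one with error $\eta$ exists [13].

Our lower bound has two limitations. It applies only to statistical query algorithms, and it matches the upper bound in the exponent of $n$ for constant $\beta$. We do not claim that the dependence on $\beta$ is optimal.

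## 2. Definitions and main results

A *bag* is an element $X=(x_1,\dots,x_n)$ of $(\mathbf Q^d)^n$. We view it as a matrix with rows $x_j$ and entries $x_{jk}$. A *rectangle* is a product of $d$ intervals, which may be open, closed, half-open, unbounded or empty. Let $\mathrm{OR}_R(X)$ indicate whether some row lies in $R$. For a distribution $P$ on labelled bags, let $\mathrm{err}_P(R)=P(y\ne \mathrm{OR}_R(X))$.

An *ideal distribution* $P^*$ is specified by a product distribution $D$ and a rectangle $R^*=\prod_k I_k$. It draws $X$ from $D^n$ and sets $y=\mathrm{OR}_{R^*}(X)$. Its *balance* is $\beta=\min\{P^*(y=0),P^*(y=1)\}$. Summing over labelled bags, define

$$\eta=\tfrac12\sum|P-P^*|,\qquad \eta_0=\sum\big[(P-2P^*)_++(P^*-2P)_+\big].$$

Then $\eta_0\le2\eta$, and $\eta_0=0$ if $P^*/2\le P\le2P^*$. Every function $f$ with values in $[0,1]$ satisfies

$$E_Pf\le2E_{P^*}f+\eta_0,\qquad E_{P^*}f\le2E_Pf+\eta_0.\tag{1}$$

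Comparisons and arithmetic operations have unit cost.

**Theorem 1.** *There are absolute constants $c,C>0$ and an algorithm with the following property. Given $\epsilon,\delta$ and examples from any distribution $P$, it runs in time $\mathrm{poly}(n,d,1/\epsilon,\log(1/\delta))$ and outputs a rectangle $R$. Fix any ideal distribution $P^*$. With probability at least $1-\delta$:*

*(a) If $\eta\ln(e/\eta)\le c\beta/\sqrt n$, then $\mathrm{err}_P(R)\le C\eta_0+\epsilon$.*

*(b) If, in addition, the bags of $P$ have distribution $D^n$, then $\mathrm{err}_P(R)\le\eta+C\eta^2/\beta+\epsilon$.*

*(c) In all cases, $\mathrm{err}_P(R)\le C\sqrt n\,\eta\ln(e/\eta)+\epsilon$.*

In (b), $\eta=\mathrm{err}_P(R^*)$. Thus, below the threshold, the algorithm competes with the best rectangle to within a factor $1+O(\eta/\beta)$.

A *statistical query* with tolerance $\tau$ is a function $\psi(X,y)\in[-1,1]$. It is answered by any number within $\tau$ of $E_P\psi$ [16].

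**Theorem 2.** *For each $0<\gamma<1/2$ there is $a>0$ such that the following holds whenever $n$ is a sufficiently large power of two and $n\le d\le2^{n^a}$. Let $D$ be uniform on $\{-1,1\}^d$, and consider rectangles $R^*$ with $D(R^*)=1/n$, so that $\beta=1/e-o(1)$. No algorithm making at most $d^{a\log_2n}$ queries of tolerance $d^{-a\log_2n}$ can guarantee, with probability $1/2$, a hypothesis of any form with error at most $1/e-0.01$. This holds under either of the following promises.*

*(a) Every label is correct, and the probability of every bag is within a factor $1\pm n^{-1/2+\gamma}$ of its probability under $D^n$.*

*(b) The bags have distribution $D^n$, and $\mathrm{err}_P(R^*)\le n^{-1/2+\gamma}$.*

We reduce Theorem 1 to a finite problem in Section 3, and solve that problem in Sections 4 and 5. The theorem then follows from Lemmas 2 and 8. Section 6 proves Theorem 2.

## 3. Reducing to a finite problem

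### 3.1. Definitions

Suppose $\beta>0$, and put

$$\alpha_k=D(x_k\in I_k),\qquad p=\prod_k\alpha_k,\qquad b=np(1-p)^{n-1},\qquad \Lambda=1+\frac{np}{1-p}.$$

Thus $b$ is the probability that exactly one row lies in $R^*$.

In the *finite problem*, all entries lie in $\{1,\dots,M\}$. The learner receives numbers $\xi,\theta,\tilde\beta,\tilde b$. With $L=\ln(e/\theta)$ and $\vartheta=\sqrt n\,\theta L$, they satisfy

$$\eta\le\theta,\qquad 0<\xi\le\theta,\qquad \vartheta\le c_0\beta,\qquad \beta/2\le\tilde\beta\le\beta,\qquad |b/\tilde b-1|\le0.001.$$

Here $c_0$ is a small absolute constant. The learner must output two rectangles in time $\mathrm{poly}(n,d,M,1/\xi)$. With probability at least $0.9$, the first must have error $O(\eta_0+\xi)$ and, if the bags of $P$ have distribution $D^n$, the second must have error $\eta+O(\xi+\eta^2/\beta)$.

All implied constants are absolute. We choose small constants $c_1,c_2,c_3$ in that order, and choose $c_0$ last.

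### 3.2. Reduction

We first record how the parameters are related.

**Lemma 1.** *For every $k$, we have $\beta/6\le\beta\Lambda/6\le b\le np\le n\alpha_k$.*

**Proof:** Only the second inequality needs an argument. With $s=np/(1-p)$, we have $b/\Lambda=(1-p)^ns/(1+s)$. If $s\ge1$, this is at least $\beta/2$. If $s<1$, then $(1-p)^n\ge e^{-s}\ge1/e$ and $s\ge np\ge\beta$, so it is at least $\beta/(2e)$. □

**Lemma 2.** *If the finite problem can be solved for some $c_0>0$, then Theorem 1 holds.*

**Proof:** We form a list of candidates that includes the empty rectangle and the whole space. Using fresh examples, we select one whose error is within $\epsilon/2$ of the best.

The better constant hypothesis has error at most $\min\{\beta+\eta,\,2\beta+\eta_0\}$. This settles the case $\beta\le\epsilon/4$. It also proves (c) when the hypothesis of (a) fails; otherwise (c) follows from (a). So assume $\beta>\epsilon/4$ and the hypothesis of (a), with $c=c_0/100$. Let $\xi$ be a sufficiently small fixed polynomial in $\epsilon/n$.

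Draw a preliminary sample. In each coordinate, divide the line into the observed values and the open gaps between and beyond them. With polynomially many examples and probability $0.99$, each entry of a new bag falls in each gap with probability at most $\xi/(2nd)$. Replace every entry by the index of its piece.

Shrink each $I_k$ to the union of the pieces that it contains. This changes an ideal label only if an entry lies in one of at most $2d$ gaps. That event has $P$-probability at most $\xi$. Its $P^*$-probability is therefore at most $\min\{\eta+\xi,\eta_0+2\xi\}$, and at most $\xi$ in case (b). The new ideal distribution has parameters

$$\eta'\le2\eta+\xi,\qquad\eta_0'\le4\eta_0+6\xi,\qquad\beta'\ge\beta/2,$$

with $\eta'\le\eta+\xi$ in case (b).

Try all $\tilde\beta,\tilde b$ in a sufficiently fine geometric grid in $[\epsilon/50,1]$. By Lemma 1, one pair is accurate enough. For each pair, choose $\theta$ with $c_0\tilde\beta/2\le\vartheta\le c_0\tilde\beta$. The function $x\ln(e/x)$ is increasing and subadditive on $[0,1]$, so $\eta'\le\theta$ for the accurate pair. Run the finite algorithm with its time bound, and add its outputs to the list. Repeating the construction $O(\log(2/\delta))$ times gives the required confidence. □

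## 4. Finding a rough rectangle

### 4.1. Definitions

A *cell* is a pair $a=(k,i)$, representing the value $i$ in coordinate $k$. Let $q_a=D(x_k=i)$, and write $\alpha_a$ for $\alpha_k$. Let $H_a(X)$ be the fraction of rows with value $i$ in coordinate $k$. For a rectangle $R=\prod_kJ_k$, let $[R]_a$ indicate whether $i\in J_k$.

For arrays indexed by cells, write $u(v)=\sum_au_av_a$, and let $u_k(v)$ be the part of this sum from coordinate $k$. We identify a set of cells with its indicator. For real $v$, define

$$\|v\|=b\sum_a\frac{q_a|v_a|}{\alpha_a},\qquad \mathrm{dist}(R)=\big\|[R]-[R^*]\big\|.$$

We also allow the $v_a$ to be Euclidean vectors. If every $u_k$ is a probability distribution, put

$$\Gamma_u(v)=\sum_k\big(u_k(|v|^2)-|u_k(v)|^2\big).$$

Call $v$ a *test* if all $|v_a|\le1$ and $q(|v|^2)\le1$. Let $Z_v=\sqrt n\,(H(v)-q(v))$.

Conditioning on one entry, as in [18, Lemma 1], gives

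$$\kappa_a:=\mathrm{Cov}_{P^*}(y,H_a)=\frac bn\,q_a\left(\frac{[R^*]_a}{\alpha_a}-1\right).\tag{2}$$

### 4.2. Estimating the covariances

The next lemma estimates all coordinates at once.

**Lemma 3.** *In polynomial time, with probability $0.99$, one can compute arrays $m\ge0$ and $\hat\kappa$ such that every real $v$ with all $|v_a|\le1$ satisfies*

$$|m(v)-q(v)|+|\hat\kappa(v)-\kappa(v)|=O\!\left(\frac{\theta L}{\sqrt n}\,\big(1+q(v^2)\big)\right).$$

**Proof:** By scaling, it suffices to treat tests.

*The sample.* Under $P^*$, $Z_v$ is a sum of $nd$ independent centered vectors of length at most 2, and $E|Z_v|^2=\Gamma_q(v)\le1$. Bernstein's inequality in Hilbert space [19] gives

$$P^*(|Z_v|\ge t)\le2\exp\big(-t^2/(2+4t/3)\big).$$

Hence $E(|Z_v|^2-KL^2)_+\le\theta/2$ for an absolute constant $K$.

Couple a sample from $P$ with an ideal sample. Call an index *good* if the two examples agree, and *bad* otherwise. Let $S^*$ be the empirical distribution of the ideal sample. For a polynomial sample size, with probability $0.99$, at most a $2\theta$ fraction of the indices are bad and every test satisfies

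$$\begin{gathered}\|E_{S^*}H-q\|_1\le\theta/\sqrt n,\qquad |E_{S^*}[yZ_v]-\sqrt n\,\kappa(v)|\le\theta,\\ \big|E_{S^*}|Z_v|^2-\Gamma_q(v)\big|\le\theta,\qquad E_{S^*}(|Z_v|^2-KL^2)_+\le\theta.\end{gathered}\tag{3}$$

The first three bounds follow by estimating polynomially many moments. For the last, note that $|Z_v|^2$ is a linear function of the Gram matrix of $v$, with polynomially bounded coefficients. Hoeffding's inequality and a net of Gram matrices give the bound. Assume these events from now on.

*The weights.* The algorithm starts with uniform weights of total mass one and only decreases them. It maintains the invariant that the good indices have lost no more weight than the bad ones. Thus at most $4\theta$ is lost.

Let $W$ be the normalized weighted sample, and let $m=E_WH$. We can write $W=S^*-A+B$, where $0\le A\le S^*$, $0\le B\le W$, and $A,B$ have equal mass at most $6\theta$. Define $T(v)=\int|Z_v|^2dB$, and let $T$ be its maximum over tests. By (3) and Cauchy–Schwarz, every test satisfies

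$$\int|Z_v|^2dA=O(\theta L^2),\qquad\int|Z_v|\,dA=O(\theta L),\qquad|E_WZ_v|=O\big(\theta L+\sqrt{\theta T(v)}\big).\tag{4}$$

Let $Y_v=\sqrt n(H(v)-m(v))=Z_v-E_WZ_v$ and $V(v)=E_W|Y_v|^2$. Then (3) and (4) give

$$\Gamma_q(v)+T(v)/2-O(\theta L^2)\le V(v)\le\Gamma_q(v)+T(v)+\theta.\tag{5}$$

*Replacing $q$ by $m$.* Put $r=\int H\,dA$ and $m'=E_{S^*}H-r$, so that $0\le m'\le m$. If $0\le u_a\le4$ and $q(u)\le1$, then $u/4$ is a test. Consequently

$$r(u)=O(\theta L),\qquad q(u)-O(\theta L)\le m'(u)\le m(u)\le q(u)+O(\theta L+\sqrt{\theta T}).\tag{6}$$

Given a test $v$, set $\bar v_a=v_a-q_k(v)$ for $a$ in coordinate $k$, and let $u=|\bar v|^2$. Then $q(u)=\Gamma_q(v)$ and $\Gamma_m(v)\le m(u)$. For a lower bound, each $m'_k$ has mass at least $1/2$, so

$$\Gamma_m(v)\ge\sum_k\min_s m'_k(|\bar v-s|^2)\ge m'(u)-2\sum_k|m'_k(\bar v)|^2.$$

Since $q_k(\bar v)=0$ and $|r_k(\bar v)|^2\le r_k(u)$, the last sum is at most $8\theta^2+2r(u)$. Define the observable *excess* $\mathcal E(v)=V(v)-\Gamma_m(v)$. By (5) and (6),

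$$T(v)/2-O(\theta L^2+\sqrt{\theta T})\le\mathcal E(v)\le T(v)+O(\theta L^2).\tag{7}$$

*The algorithm.* Call $v$ *admissible* if all $|v_a|\le1$ and $m(|v|^2)\le1$. In this case $v/2$ is a test. Otherwise $u=|v|^2/q(|v|^2)$ would have $q(u)=1$ and $m(u)\le1/4$, contrary to (6).

Maximize $\mathcal E(v)$ over admissible $v$, to within $\theta$. This is a semidefinite program in the Gram matrix. If the value found is at most $K_1\theta L^2$, where $K_1$ is a large constant, output $m$ and $\hat\kappa=\mathrm{Cov}_W(y,H)$. Otherwise decrease the weights as described below, and repeat.

*If the algorithm stops.* Choose a test with $T(v)=T$. By (6), $m(|v|^2)\le\sigma$ for some $1\le\sigma\le2+O(\sqrt{\theta T})$. Since $v/\sqrt\sigma$ is admissible, $\mathcal E(v)\le\sigma(K_1+1)\theta L^2$. Now (7) gives $T=O(\theta L^2+\sqrt{\theta T})$, and hence $T=O(\theta L^2)$.

It follows that $\int|Z_v|\,d(A+B)=O(\theta L)$ for every test. We have

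$$\sqrt n\,(m(v)-q(v))=E_WZ_v,\qquad \sqrt n\,\hat\kappa(v)=E_W[yZ_v]-E_Wy\cdot E_WZ_v,$$

so the lemma follows from (3).

*If it does not stop.* Halve the maximizer, obtaining a test $v$. By (7), $T(v)\ge K_1\theta L^2/8$ for large $K_1$. By (4) and (5), there is a constant $K_2$, independent of $K_1$, such that

$$t:=K_2\big(L^2+\theta V(v)\big)\ge2KL^2+2|E_WZ_v|^2.$$

Give each example the score $s=(|Y_v|^2-t)_+$. Then $s\le2(|Z_v|^2-KL^2)_+$, so the good indices have total weighted score at most $2\theta$. On the other hand, $V(v)\le2+T(v)$, and therefore

$$E_Ws\ge\int(|Y_v|^2-t)\,dB\ge T(v)/2-O\big(\theta L^2+\theta^2T(v)\big)\ge10\theta.$$

Most of the weighted score thus belongs to bad indices. Multiply every weight by $1-s/s_{\max}$, where the maximum is over indices of positive weight. This preserves the invariant and eliminates at least one index. Hence there are only polynomially many rounds. □

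### 4.3. Recovering the intervals

**Lemma 4.** *From the output of Lemma 3, one can compute a rectangle $R_0$ with $\mathrm{dist}(R_0)=O(\vartheta)$, a point $o_k\in I_k$ for each $k$, and an array $\omega\ge0$ such that every $z$ with entries in $[0,1]$ satisfies*

$$\|z\|/2-O(\vartheta)\le\omega(z)\le2\|z\|+O(\vartheta).$$

**Proof:** Put $\rho=\vartheta/b\le6c_0$ and $\langle v\rangle=\|v\|/b$. Define

$$g=(n/\tilde b)\hat\kappa+m,\qquad g^*_a=q_a[R^*]_a/\alpha_a.$$

If all $|v_a|\le1$, then (2) and Lemma 3 give

$$|g(v)-g^*(v)|\le0.001\,|g^*(v)-q(v)|+O\big(\rho(1+q(v^2))\big).\tag{8}$$

In particular, every interval $J$ in coordinate $k$ satisfies

$$|g(J)-q(J\cap I_k)/\alpha_k|\le0.01,\qquad|m(J)-q(J)|=O(\vartheta/n)\le0.01\alpha_k.$$

Let $o_k$ be the first value at which the cumulative sum of $g$ in coordinate $k$ reaches $1/2$. It lies in $I_k$. Let $\tilde\alpha_k$ be the minimum of $m(J)$ over intervals in coordinate $k$ with $g(J)\ge0.9$. Then $0.88\alpha_k\le\tilde\alpha_k\le1.01\alpha_k$.

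Set $w_a=m_a/\tilde\alpha_a$. Apply Lemma 3 to the array $pv_a/(2\tilde\alpha_a)$, and use $1/p\le n/b$ and $q(v^2)\le\langle v\rangle$. We obtain

$$w(v)=\sum_a\frac{q_av_a}{\tilde\alpha_a}\pm O\big(\rho(1+\langle v\rangle)\big).\tag{9}$$

Thus $\omega=\tilde b\,w$ has the stated property.

Choose the $k$th interval of $R_0$ to maximize $g(J)-w(J)/2$, and put $v=[R^*]-[R_0]$. Since $|g_a^*-q_a|\le q_a/\alpha_a$, equations (8) and (9) give

$$0\ge g(v)-\frac{w(v)}2\ge\sum_aq_av_a\left(\frac{[R^*]_a}{\alpha_a}-\frac1{2\tilde\alpha_a}\right)-0.01\langle v\rangle-O(\rho).$$

Each summand is at least $0.43\,q_a|v_a|/\alpha_a$. Hence $\langle v\rangle=O(\rho)$, as required. □

## 5. Refining the rectangle

### 5.1. Definitions

Fix a rectangle $R=\prod_kJ_k$. An entry $e=(j,k)$ of a bag is *pivotal* if all the other entries of row $j$ lie in their intervals and no other row lies in $R$.

For an array $z$ indexed by cells, let $z(e)$ be its value at the cell $(k,x_{jk})$. Define

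$$\Phi_z=\sum_{e\text{ pivotal}}z(e),\qquad\Psi_{z,z'}=\sum_{e\ne e'\text{ pivotal}}z(e)z'(e').$$

The *difference array* of a rectangle $R'$ is $|[R']-[R]|$. Let $z^*$ be that of $R^*$, so that $\|z^*\|=\mathrm{dist}(R)$.

### 5.2. Refinement

We first show that small changes to the rectangle act almost additively.

**Lemma 5.** *Suppose $\mathrm{dist}(R)\le c_1\beta$, and take expectations under $D^n$. For nonnegative arrays $z,z'$,*

$$\|z\|/2\le E\Phi_z\le2\|z\|,\qquad E\Psi_{z,z'}=O(\|z\|\|z'\|/\beta).$$

*If $z$ is the difference array of $R'$ and $\|z\|\le c_1\beta$, then*

$$E\big|\mathbf 1[\mathrm{OR}_{R'}\ne\mathrm{OR}_R]-\Phi_z\big|=O(\|z\|^2/\beta).$$

**Proof:** Let $\hat\alpha_k,\hat p,\hat b,\hat\Lambda$ be the parameters of Section 3.1, computed for $R$. By Lemma 1,

$$\sum_k|\hat\alpha_k/\alpha_k-1|\le\mathrm{dist}(R)/b\le6c_1/\Lambda.$$

It follows that $\hat p/p=1\pm O(c_1/\Lambda)$ and $(1-\hat p)/(1-p)=1\pm O(c_1/n)$. All four parameters are therefore within a factor $1\pm O(c_1)$ of their values for $R^*$. In particular, $\hat\Lambda/\hat b=O(1/\beta)$.

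Put $\Delta_z=\sum_aq_az_a/\hat\alpha_a$. Independence gives $E\Phi_z=\hat b\Delta_z$. Pairs of entries in the same row contribute at most $\hat b\Delta_z\Delta_{z'}$ to $E\Psi_{z,z'}$. Pairs in different rows contribute at most $n(n-1)\hat p^2(1-\hat p)^{n-2}\Delta_z\Delta_{z'}$. The total is at most $\hat b\hat\Lambda\Delta_z\Delta_{z'}$, which proves the first two claims.

For the last claim, let $R'=\prod_k J'_k$, $Y=\mathbf 1[\mathrm{OR}_{R'}\ne\mathrm{OR}_R]$ and $\Delta=\Delta_z$. For small $c_1$, we have $\Delta\hat\Lambda\le1$. Call an entry *marked* if $z(e)=1$. Call a row *eligible* if it lies in $\prod_k(J_k\cup J'_k)$. Every marked pivotal entry is in an eligible row. We consider cases.

- If no row is eligible, then $Y=\Phi_z=0$.
- If an eligible row has no marks, it lies in $R\cap R'$, and again $Y=\Phi_z=0$.
- If exactly one row is eligible, and it has exactly one mark, then $Y=\Phi_z=1$.

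In the remaining event $\mathcal B$, no row lies in $R\cap R'$, and the eligible rows contain at least two marks. Write $p_0=D(R\cap R')\ge\hat p(1-\Delta)$. A union bound over pairs of marks gives

$$\Pr(\mathcal B)\le n\hat p\Delta^2e^\Delta(1-p_0)^{n-1}+n(n-1)(\hat p\Delta e^\Delta)^2(1-p_0)^{n-2}.$$

Since $((1-p_0)/(1-\hat p))^n\le e^{\Delta\hat\Lambda}\le e$, this is $O(\hat b\hat\Lambda\Delta^2)=O(\|z\|^2/\beta)$. The inequality $|Y-\Phi_z|\le\mathbf 1_{\mathcal B}+\Psi_{z,z}$ completes the proof. □

A corrupted bag can make $\Phi_z$ very large. We therefore use a convex loss that never exceeds one.

**Lemma 6.** *Suppose $\mathrm{dist}(R)\le c_3\beta$. Given the output of Lemma 4, one can compute in polynomial time, with probability $1-\xi$, a rectangle $R'$ with*

$$\mathrm{dist}(R')=O\big(\mathrm{dist}(R)^2/\beta+\eta_0+\xi\big).$$

**Proof:** Introduce variables $u_a\in[0,1]$. In coordinate $k$, require $u$ to equal one at $o_k$ and to be nonincreasing in both directions away from $o_k$. Put $z_a=|u_a-[R]_a|$, which is affine in $u_a$, and require $\omega(z)\le c_2\tilde\beta$. Define

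$$\ell_z(X,y)=\begin{cases}\max\{z(e):e\text{ pivotal}\}&\text{if }y=\mathrm{OR}_R(X),\\ (1-\Phi_z)_+&\text{otherwise,}\end{cases}$$

where the maximum of the empty set is zero.

Minimize the average of $\ell_z$ on a fresh sample, by linear programming. The loss lies in $[0,1]$ and is $nd$-Lipschitz in $z$ for the maximum norm. A net argument therefore shows that, with a polynomial sample, the solution $z$ is within $\xi$ of optimal under $P$. Let $R'$ have as its intervals the cells with $u_a\ge1/2$.

By Lemma 4, $u=[R^*]$ is feasible, and it corresponds to $z^*$. Let $Y=\mathbf 1[y\ne\mathrm{OR}_R(X)]$. Whenever $Y=\Phi_{z^*}$, we have $\ell_{z^*}=0$. Both quantities are integers, so Lemma 5 gives

$$P^*(Y\ne\Phi_{z^*})=O(\|z^*\|^2/\beta).\tag{10}$$

Applying (1) twice, we obtain

$$E_{P^*}\ell_z=O(\|z^*\|^2/\beta+\eta_0+\xi).\tag{11}$$

Let $v$ indicate the cells where $|z_a-z_a^*|\ge1/2$. Then $\mathrm{dist}(R')\le\|v\|$. Call a pivotal entry $e$ *isolated* if $v(e)=1$ and the sum of $z+z^*$ over the other pivotal entries is at most $1/4$. A bag has at most one isolated entry, because $v(e)=1$ implies $(z+z^*)(e)\ge1/2$. Under $P^*$, the probability that it has one is at least

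$$E\Phi_v-4E\Psi_{v,z+z^*}\ge\|v\|/2-O\big(\|v\|(\|z\|+\|z^*\|)/\beta\big)\ge\|v\|/4.$$

The last step uses the constraint on $\omega(z)$, which gives $\|z\|=O(c_2\beta)$.

Suppose $e$ is isolated and $Y=\Phi_{z^*}$. If $z^*(e)=0$, then $Y=0$ and $\ell_z\ge1/2$. If $z^*(e)=1$, then $Y=1$ and $\Phi_z\le3/4$, so $\ell_z\ge1/4$. By (10),

$$E_{P^*}\ell_z\ge\|v\|/16-O(\|z^*\|^2/\beta).$$

Comparison with (11) proves the lemma. □

When only the labels are corrupted, one further step removes the constant factor.

**Lemma 7.** *Suppose the bags of $P$ have distribution $D^n$ and $\mathrm{dist}(R)=O(\eta+\xi)$. In polynomial time, with probability $0.99$, one can compute $R'$ with $\mathrm{err}_P(R')\le\eta+O(\xi+\eta^2/\beta)$.*

**Proof:** By Lemma 5, $r:=\mathrm{err}_P(R)=O(\eta+\xi)$. Let $\sigma=1$ on examples that $R$ classifies correctly, and $\sigma=-1$ on the others. The function $F(z)=E_P[\sigma\Phi_z]$ is linear in $z$.

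Estimate its coefficients, and minimize over intervals separately in each coordinate. This gives a rectangle $R'$ whose difference array satisfies $F(z)\le\min\{0,F(z^*)\}+\xi$.

Put $f=E\Phi_z$. By Lemma 5, $E\Phi_z^2=f+O(f^2/\beta)$. Since $r/\beta=O(c_0)$, Cauchy–Schwarz gives

$$\xi\ge F(z)\ge f-2\sqrt{r\,E\Phi_z^2}\ge f/2-2\sqrt{rf}.$$

Hence $\|z\|\le2f=O(\eta+\xi)$, and the last part of Lemma 5 applies to both $R'$ and $R^*$. For every rectangle $R''$,

$$\mathrm{err}_P(R'')=r+E_P\big[\sigma\mathbf 1[\mathrm{OR}_{R''}\ne\mathrm{OR}_R]\big].$$

Therefore

$$\mathrm{err}_P(R')-\mathrm{err}_P(R^*)\le F(z)-F(z^*)+O\big((\eta+\xi)^2/\beta\big)\le O(\xi+\eta^2/\beta).$$

Finally, $\mathrm{err}_P(R^*)=\eta$. □

**Lemma 8.** *The finite problem can be solved for sufficiently small $c_0$.*

**Proof:** Lemmas 3 and 4 give a rectangle with $\mathrm{dist}(R)=O(c_0\beta)\le c_3\beta$. For small $c_3$, Lemma 6 replaces it by one with

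$$\mathrm{dist}(R')\le\mathrm{dist}(R)/2+O(\eta_0+\xi).$$

This is again at most $c_3\beta$, since $\eta_0+\xi\le3c_0\beta$. After $O(\log(1/\xi))$ rounds, $\mathrm{dist}(R)=O(\eta_0+\xi)$. Lemma 5 and (1) then give $\mathrm{err}_P(R)=O(\eta_0+\xi)$. Output this rectangle and the one from Lemma 7. The total failure probability is less than $0.1$. □

## 6. Proving the lower bound

### 6.1. Definitions

Let $n=2^k$. We first work with uniformly random matrices in $\{-1,1\}^{n\times k}$. Let $\varphi$ indicate the all-ones row, and let $T$ indicate whether the matrix has such a row.

Choose a constant $\gamma'>0$ so that, for $t=\lfloor\gamma'k\rfloor$,

$$N:=\sum_{i\le t}\binom ki\le n^{\gamma/4}.$$

Write $F\equiv F'$ if $F$ and $F'$ have the same conditional expectation given any set of at most $t$ columns. Put $\zeta=n^{-1/2+\gamma/2}$. Call a quantity *negligible* if it is $\exp(-\Omega(n^{\gamma/4}))$.

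### 6.2. The hard distributions

The next lemma hides the label from every small set of columns.

**Lemma 9.** *For either promise of Theorem 2, there are a distribution $P$ on labelled $n\times k$ matrices satisfying that promise for the target $T$, a function $f(X,y)$, and constants $\pi_0=1/e-O(\zeta)$ and $\pi_1=1-\pi_0$, such that:*

1. *$f(\cdot,y)\equiv\pi_y$ and $E f(X,y)^2=O(1)$ for each $y$;*
2. *$\sum_{X,y}|P(X,y)-2^{-nk}f(X,y)|$ is negligible.*

**Proof:** The part of $\varphi$ of degree at most $t$ is $\varphi^{\le t}(x)=\frac1n\sum_{|U|\le t}\prod_{i\in U}x_i$. Define

$$h=\frac{\varphi^{\le t}-(N/n)\varphi}{1-N/n}.$$

Then $h$ vanishes at the all-ones row, and it has the same Fourier coefficients as $\varphi$ through degree $t$. Also $Eh=1/n$ and $|h|\le2N/n$.

Let $I=\lfloor n^{\gamma/4}\rfloor$. For $-1\le i\le I$, put $G_i=\prod_j(1-ih(x_j))$. Since $h\varphi=0$ and the rows are independent, for $i<I$ we have

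$$(1-T)G_i=\prod_j\big(1-ih(x_j)-\varphi(x_j)\big)\equiv G_{i+1}.$$

Thus $TG_i\equiv G_i-G_{i+1}$. As $G_0=1$, it follows that

$$F_0:=(1-T)G_{-1}\equiv1,\qquad F_1:=T\sum_{i=0}^{I-1}G_i+G_I\equiv1.$$

Moreover, $EG_i^2\le\exp(-2i+4i^2N^2/n)\le e^{1-2i}$. So $F_0$ and $F_1$ have bounded second moments, and $E|G_I|$ is negligible.

Call $X$ *typical* if $|\sum_jh(x_j)-1|\le\zeta$. By Hoeffding's inequality, $X$ is atypical with probability at most $2\exp(-\zeta^2n/(8N^2))$, which is negligible. For typical $X$, the estimate $|\ln(1-s)+s|\le s^2$ for $|s|\le1/2$ gives

$$|\ln G_i+i|\le|i|\zeta+4i^2N^2/n\le2|i|\zeta.\tag{12}$$

For promise (a), set $f(X,0)=F_0/e$ and $f(X,1)=(1-1/e)F_1$. By (12), $f(X,T(X))=1\pm O(\zeta)$ for typical $X$. Give a typical $X$ this weight, give an atypical $X$ weight one, normalize, and label each $X$ by $T(X)$. The resulting distribution satisfies (a). Before normalization, its weights differ from $f$ only on atypical matrices and through the term $G_I$. Both differences are negligible in mean, the first by Cauchy–Schwarz. Since $\sum_yEf(X,y)=1$, the effect of normalizing is negligible as well.

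For promise (b), let $\pi_0=(1-3\zeta)/e$, and set $f(X,0)=\pi_0F_0$ and $f(X,1)=1-\pi_0F_0$. Draw $X$ uniformly, and label it zero with probability $\min\{1,\pi_0F_0\}$. If $T=1$, the label is correct. If $T=0$ and $X$ is typical, then (12) gives $1-5\zeta\le\pi_0F_0\le1$. So the label is wrong with probability $O(\zeta)$, and the truncation at one affects only atypical matrices. □

**Proof of Theorem 2:** Choose a prime $\ell$ between $d/(2k)$ and $d/k$. The graphs of the polynomials of degree at most $t$ over $\mathbf F_\ell$, restricted to $k$ points, give

$$\ell^{t+1}\ge d^{\gamma'k/2}$$

sets of $k$ coordinates. Any two of them share at most $t$ coordinates.

For each such set $S$, let $P_S$ place the distribution of Lemma 9 on the columns in $S$ and fill the remaining columns uniformly. It satisfies the promise for the rectangle that requires all coordinates in $S$ to equal one. Let $f_S$ be $f$ applied to these columns. Let $P_0$ draw a uniform bag and an independent label with probabilities $\pi_0,\pi_1$.

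We finish with the usual orthogonality argument [4], using the inner product $\langle u,v\rangle=\sum_yE_X[u(X,y)v(X,y)]$ for uniform $X$. If $S\ne S'$, then for each $y$, given the columns in $S\cap S'$, the functions $f_S-\pi_y$ and $f_{S'}-\pi_y$ are independent and have mean zero. Hence the functions $f_S-\pi_y$ are orthogonal, and their norms are $O(1)$.

Put $\tau=d^{-ak}$, with $a=\min\{\gamma/5,\gamma'/8\}$. Since $d\le2^{n^a}$, negligible quantities are less than $\tau/2$. By Bessel's inequality, each query $\psi$ satisfies $|E_{P_S}\psi-E_{P_0}\psi|\le\tau$ for all but $O(\tau^{-2})$ sets $S$.

Fix the algorithm's random bits and answer its queries according to $P_0$. Treat the error of its output as one more query. The answers are valid for all but $O(d^{3ak})$ sets, a vanishing fraction of the family. For every remaining set, the output has error at least

$$\min\{\pi_0,\pi_1\}-\tau=1/e-o(1).$$

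Averaging over the random bits gives a set $S$ on which the algorithm fails with probability $1-o(1)$. □
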